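\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The Best Worst-Case Asymptotic Complexity of the AOA Gradient Method Lies between $\kappa^{0.599}$ and $\kappa^{0.605}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AOA method of Zou and Magoul\`es solves symmetric positive definite systems by alternating $d_1$ asymptotically optimal steps with $d_2$ constant steps shortened by a factor $\theta$.
We ask how fast it can be made by choosing these parameters as functions of the condition number $\kappa$.
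For large $\kappa$ and every choice, there is a system on which it asymptotically needs at least $\kappa^{0.599}$ iterations to divide the residual by $e$.
Hence no choice attains the order $\sqrt\kappa$ of Krylov subspace methods.
The exponent is sharp to within $0.006$: with a small $\theta$ and suitable long cycles, $\kappa^{0.605}$ iterations asymptotically suffice for every system and every starting point.
We also show that, in the worst case, none of the alignment methods SDA, SDC, MGA, MGC and AOA improves on the Chebyshev polynomial of degree $d_1+d_2$.
\end{abstract}

\section{Introduction}
\label{sec:1}

Let $A\in\mathbb{R}^{N\times N}$ be symmetric positive definite (SPD).
A gradient method for $Ax=b$ computes $x_{n+1}=x_n-\alpha_ng_n$ with $g_n=Ax_n-b$, so that
\[
g_{n+1}=(I-\alpha_nA)g_n.
\]
The steepest descent (SD) and minimal gradient (MG) methods take $\alpha_n=1/\varphi_n$, where
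\[
\varphi_n=\frac{g_n^\intercal A^{i+1}g_n}{g_n^\intercal A^ig_n}
\]
with $i=0$ and $i=1$, respectively.
Both end up in a slow zigzag~\cite{Akaike,ZM}.
Dai and Yang~\cite{DaiYang} introduced the asymptotically optimal (AO) steplength
\[
\alpha_n^\text{AO}=\frac{\norm{g_n}}{\norm{Ag_n}},
\]
which tends to the best constant steplength and is therefore slow as well.

Methods with alignment interrupt such a basic steplength periodically.
Given $d_1,d_2\ge1$ and $m=d_1+d_2$, they use
\begin{equation}
\label{eq:align}
\alpha_n=
\begin{cases}
\text{the basic steplength}, & n\bmod m<d_1,\\
\text{an auxiliary steplength}, & n\bmod m=d_1,\\
\alpha_{n-1}, & \text{otherwise}.
\end{cases}
\end{equation}
With SD as the basic step, the auxiliary step $(\varphi_{n-1}+\varphi_n)^{-1}$ gives SDA~\cite{SDA}, and the Yuan step~\cite{Yuan}
\[
2\left(\sqrt{(\varphi_{n-1}-\varphi_n)^2+4\varphi_{n-1}^2\frac{g_n^\intercal A^ig_n}{g_{n-1}^\intercal A^ig_{n-1}}}+\varphi_{n-1}+\varphi_n\right)^{-1}
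\]
gives SDC~\cite{SDC}.
Zou and Magoul\`es~\cite{ZM} proposed the MG versions, called MGA and MGC.
They also proposed AOA, whose basic step is $\alpha_n^\text{AO}$ and whose auxiliary step is $\theta\alpha_n^\text{AO}$ with $0<\theta<1$.
They proved convergence by means of Dai's Property~A~\cite{Dai}, explored the parameters numerically, and reported problems on which their methods outperform Krylov subspace methods.
Another combination of AO with short steps was given in~\cite{HDLZ}.

Explicit rates are known mainly for related methods.
For the Barzilai--Borwein method~\cite{BB}, Li and Sun~\cite{LiSun} obtained the factor $1-1/\kappa$, and Yang and Yuan~\cite{YangYuan} the sharp factor $(\kappa-1)/(\kappa+1)$.
Li and Huang~\cite{LiHuang} extended the first estimate to a large class of steplengths.
Examples that exclude superlinear convergence appear in~\cite{LJH} for the Barzilai--Borwein method and in~\cite{LiWang} for cyclic SD.
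These results do not say what long cycles can achieve in~\eqref{eq:align}.
The general lower bound for first-order methods~\cite{NY} has order $\sqrt\kappa$ and applies only while $n<N$.
Stronger lower bounds for gradient descent, such as~\cite{MaChen}, concern predetermined steplengths on general smooth convex functions.

We measure the speed of a method by the number $T=T(\kappa;d_1,d_2,\theta)$ defined by
\[
e^{-1/T}=\sup\ \limsup_{n\to\infty}\norm{g_n}^{1/n}.
\]
The supremum runs over all dimensions, all SPD matrices with condition number at most $\kappa$, and all starting points.
We put $g_n=0$ after finite termination.
Thus $T$ is the worst-case asymptotic number of iterations needed to divide the residual by $e$.
It has order $\kappa$ for SD.
For GMRES restarted every $m$ steps it is $O(\sqrt\kappa+\kappa/m)$.

Our main result is that, for AOA and all sufficiently large $\kappa$,
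\begin{equation}
\label{eq:main}
\kappa^{0.599}\le\inf_{d_1,d_2,\theta}T(\kappa;d_1,d_2,\theta)\le\kappa^{0.605}.
\end{equation}
Alignment therefore gains a power of $\kappa$ over SD, but stays a power of $\kappa$ behind the Krylov methods.
The obstruction is particular to the AO step.
Unless the residual is falling quickly, almost every AO steplength is close to $2/\lambda$ for some eigenvalue $\lambda$.
A spectrum with wide gaps thus denies the method most of the steplengths that a Chebyshev polynomial would use.

Section~\ref{sec:2} makes this property of AO quantitative.
Section~\ref{sec:3} constructs the slow systems.
Section~\ref{sec:4} proves the upper bound, and Section~\ref{sec:5} discusses what remains open.

\section{Spectral analysis of the asymptotically optimal step}
\label{sec:2}

Scaling $A$ does not change the gradients generated from a given $g_0$.
We therefore assume that the spectrum lies in $[1,\kappa]$, with $\kappa\ge3$, and we write $L=\log\kappa$.
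The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
The \emph{spectral measure} of a vector $g\ne0$ gives each eigenvalue the squared norm of the corresponding component of $g/\norm{g}$.
An eigenvalue is \emph{present} in $g$ if it has positive mass.

A \emph{block} is a sequence $g_0,\dots,g_d$ produced by $d\ge1$ consecutive AO steps, where at least two eigenvalues are present in $g_0$.
For $0\le k\le d$, put $\beta_k=\norm{Ag_k}/\norm{g_k}$.
This number lies strictly between the extreme eigenvalues present, so both remain present throughout the block.
Let $\av{\cdot}_k$ be the average of a function of $t=\lambda/\beta_k$ under the spectral measure of $g_k$, and define
\[
s_k=\av{(1-t)^2}_k,\qquad \Gamma_k=\beta_ks_k,\qquad \Delta_k=\av{t(t-2)^2}_k.
\]
Then $s_k=\norm{g_{k+1}}^2/\norm{g_k}^2$ for $k<d$, and
\begin{equation}
\label{eq:mom}
\av{t^2}_k=1,\qquad \av{t}_k=1-s_k/2,\qquad 0<s_k<2.
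\end{equation}
Since $\av{t(t-2)}_k=s_k-1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:sD}
(s_k-1)^2\le\Delta_k.
\end{equation}
Moreover, $t(t-2)^2\ge t^2\log^2(t/2)$ and $\av{t^2}_k=1$.
Hence
\begin{equation}
\label{eq:near}
|\log(\lambda/(2\beta_k))|\le\sqrt{\Delta_k}\quad\text{for some eigenvalue }\lambda.
\end{equation}

The AO step is no longer than the SD step, so $g_k^\intercal A^{-1}g_k$ decreases and $\norm{g_l}\le\sqrt\kappa\norm{g_k}$ for $k\le l$.
We call
\[
B=L+\log(\norm{g_0}/\norm{g_d})
\]
the \emph{budget} of the block.
It satisfies $B\ge L/2$ and
\begin{equation}
\label{eq:osc}
|\log(\norm{g_k}/\norm{g_0})|\le B,\qquad 0\le k\le d.
\end{equation}

The following lemma bounds the total of the defects $\Delta_k$ by the budget, whatever the length of the block.
Monotone quantities such as $\Gamma_k$ are familiar from the asymptotic theory~\cite{Akaike,DaiYang}, and we claim no novelty for that part.

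\begin{lemma}
\label{lem:defect}
In every block, $\Gamma_0\le\dots\le\Gamma_d$ and
\[
\sum_{k<d}\min\{\Delta_k,1\}+\sum_{k<d,\ \Delta_k>1/4}|\log s_k|\le CB.
\]
\end{lemma}
\begin{proof}
Fix $k<d$ and drop this index.
Write $\omega=\beta_{k+1}/\beta_k$ and $G=\Gamma_{k+1}/\Gamma_k=\omega s_{k+1}/s$.
We have
\[
\av{(1-t)(1-t/\omega)}=\frac s2\left(1+\frac1\omega\right),\qquad
\av{(1-t)^2(1-t/\omega)^2}=s\,s_{k+1},
\]
the first identity coming from~\eqref{eq:mom}.
The Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:G}
G\ge\frac{(1+\omega)^2}{4\omega}\ge1,
\end{equation}
which proves the monotonicity.

By~\eqref{eq:mom} at index $k+1$, we have $\av{t(1-t)^2}=s\omega(1-s_{k+1}/2)=s\omega-Gs^2/2$.
Since $t(t-2)^2=t(1-t)^2+3t-2t^2$, it follows that
\begin{equation}
\label{eq:D}
\Delta=1-\tfrac32s+s\omega-\tfrac12Gs^2\le\tfrac32(1-s)+\tfrac12(\omega^2-1).
\end{equation}
For a sufficiently large absolute constant $C_1\ge6$, put
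\[
\epsilon_k=-\tfrac32\log s+\log\omega+C_1\log G.
\]
If $G\le2$, then~\eqref{eq:G} gives $1/6\le\omega\le6$ and $(\omega-1)^2\le24(G-1)$.
Thus $\frac12(\omega^2-1)-\log\omega\le C_1\log G$, and $\epsilon_k\ge\Delta$ by~\eqref{eq:D}.
If $G>2$, then $\omega\ge1/(4G)$ and $s<2$ give $\epsilon_k\ge1$.
In both cases $\epsilon_k\ge\min\{\Delta,1\}$.
The bound $\omega\ge1/(4G)$ always holds, and it shows that $\epsilon_k\ge|\log s|$ when $s\le1/16$.
When $s>1/16$ and $\Delta>1/4$, we have $|\log s|\le\log16\le12\epsilon_k$.

It remains to add up:
\[
\sum_{k<d}\epsilon_k=3\log\frac{\norm{g_0}}{\norm{g_d}}+\log\frac{\beta_d}{\beta_0}+C_1\log\frac{\Gamma_d}{\Gamma_0}\le CB,
\]
because $\Gamma_d\le2\kappa$ and $\Gamma_0\ge s_0\ge e^{-2B}$.
\end{proof}

For the upper bound we shall need to know that the deviations in~\eqref{eq:near} cancel to first order.
Define a measure $\pi_k$ on $\mathbb R$ by
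\[
\int F\,d\pi_k=\bigl\langle t^2\,\one_{[1,4]}(t)\,F(\log(t\beta_k/2))\bigr\rangle_k.
\]
It has mass at most $1$.
It is carried by the points $\log(\lambda/2)$, with $\lambda$ present in $g_k$, that lie within $\log2$ of $\log\beta_k$.

\begin{lemma}
\label{lem:trace}
Let $F\in C^2(\mathbb R)$ be supported in an interval of length $2$, with $|F|,|F'|,|F''|\le1$.
Then in every block
\[
\Bigl|\sum_{k<d}\Bigl(\int F\,d\pi_k-F(\log\beta_k)\Bigr)\Bigr|\le CB.
\]
\end{lemma}
\begin{proof}
For all $u\in\mathbb R$ and $t>0$,
\[
\bigl|t^2\one_{[1,4]}(t)F(u+\log(t/2))-t^2F(u)-t(t-2)F'(u)\bigr|\le Ct(t-2)^2.
\]
This follows from Taylor's formula on $[1,4]$, and from $t^2+t|t-2|\le Ct(t-2)^2$ elsewhere.
Averaging shows that the $k$th term of the sum is $(s_k-1)F'(\log\beta_k)+O(\Delta_k)$.
If $\Delta_k\le1/4$, then by~\eqref{eq:sD} this equals $F'(\log\Gamma_k)\log s_k+O(\Delta_k)$.
If $\Delta_k>1/4$, the term differs from $F'(\log\Gamma_k)\log s_k$ by at most $2+|\log s_k|$.
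By Lemma~\ref{lem:defect}, the sum is therefore
\[
\sum_{k<d}F'(\log\Gamma_k)\log s_k+O(B).
\]
As $\Gamma_k$ is monotone, the sequence $F'(\log\Gamma_k)$ has total variation at most $2$.
The partial sums of $\log s_k$ are at most $2B$ in modulus by~\eqref{eq:osc}.
Summation by parts finishes the proof.
\end{proof}

Now consider a whole AOA cycle $g_0,\dots,g_m$, where $g_0\neq0$ is not an eigenvector.
With $y=\beta_{d_1}/\theta$, we have $g_m=P(A)g_0$ for the \emph{cycle polynomial}
\[
P(\lambda)=(1-\lambda/y)^{d_2}\prod_{k<d_1}(1-\lambda/\beta_k).
\]
The smallest eigenvalue present in $g_0$ is also present in $g_m$.
The constant steps may amplify the upper part of the spectrum, which then inflates the budget of the next AO phase.
The following lemma separates this effect from the long steps.

\begin{lemma}
\label{lem:local}
Let $\Pi$ be the spectral projector of $A$ for $[0,2\mu]$.
If $\Pi g_0=0$, no AO step of the cycle has $\beta_k\le\mu$.
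Otherwise
\[
B(\mu):=\log(2\kappa)+\log\frac{\norm{\Pi g_0}}{\norm{\Pi g_m}}+d_2\log^+\frac{2\mu}{y}
\]
is positive, and the AO steps with $\beta_k\le\mu$, if there are any, belong to one block of budget at most $B(\mu)$.
\end{lemma}
\begin{proof}
If $\beta_k\le\mu$, then $\norm{\Pi g_k}^2\ge\frac34\norm{g_k}^2$ by Markov's inequality, which gives the first statement.
An AO step with $\beta_k>\mu$ does not increase $\norm{\Pi g}$, and a constant step multiplies it by at most $\max\{1,2\mu/y\}$.
In particular $B(\mu)>0$ if no $\beta_k\le\mu$.
Otherwise, let $k_1$ and $k_2$ be the first and last indices $k<d_1$ with $\beta_k\le\mu$.
Then
\[
\norm{g_{k_1}}\le2\norm{\Pi g_0},\qquad
\norm{g_{k_2+1}}\ge\norm{\Pi g_{d_1}}\ge\norm{\Pi g_m}\max\{1,2\mu/y\}^{-d_2},
\]
so the block $g_{k_1},\dots,g_{k_2+1}$ has budget at most $B(\mu)$.
\end{proof}

\section{Lower bounds for methods with alignment}
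\label{sec:3}

For the conjugate gradient method, worst-case residuals are supported on the extremal points of a minimax polynomial~\cite{Greenbaum}.
We look for a residual supported on the extremal points of its own cycle polynomial $P(\lambda)=\prod_{k<m}(1-\alpha_k\lambda)$.
We use the Kakutani--Fan--Glicksberg theorem~\cite{Glicksberg}: a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

\begin{lemma}
\label{lem:fixed}
Consider SDA, SDC, MGA, MGC or AOA with any parameters, and let $S\subset[1,\kappa]$ be compact and infinite.
There are a diagonal matrix $A$ of order at most $2m$ with spectrum in $S$, and a vector $g_0\neq0$ that is not an eigenvector, such that all cycles have the same polynomial $P$ and
\[
|P(\lambda)|=r:=\max_S|P|\in(0,1)\quad\text{for every eigenvalue $\lambda$ of $A$}.
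\]
In particular, $\norm{g_{jm}}=r^j\norm{g_0}$ for all $j\ge0$.
\end{lemma}
\begin{proof}
The steplengths of a cycle are functions of the moments of the initial spectral measure.
The same formulas apply to any probability measure $w$ on $S$ that is not a point mass.
Indeed, the reciprocal of a basic step lies strictly between the extreme points of the support, so these points stay in the support and no denominator vanishes.
The resulting polynomial $P_w$ is weakly continuous at every such $w$.
All steplengths lie in $(0,1]$, since an auxiliary step is no longer than the basic step at the same iterate.

Fix a probability measure $\bar w$ on $S$ that is not a point mass, and let $0<\varepsilon<1$.
To each probability measure $w$ on $S$, assign the set of probability measures carried by the maximizers of $|P_{(1-\varepsilon)w+\varepsilon\bar w}|$ on $S$.
This correspondence has closed graph and nonempty convex values, so it has a fixed point $w_\varepsilon$.
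Along a sequence $\varepsilon\to0$, the measures $w_\varepsilon$ converge to some $w$ and the polynomials converge to some $P$ with $P(0)=1$.
Then $\int P^2dw=\max_SP^2>0$.
If $w$ were the point mass at $\lambda$, the first steplength would tend to $1/\lambda$ and we would get $P(\lambda)=0$, a contradiction.
Hence $P=P_w$, and $w$ is carried by the at most $2m$ solutions of $P^2=r^2$.

Take the atoms of $w$ as the diagonal of $A$, and the square roots of their masses as the entries of $g_0$.
A cycle multiplies each entry by $\pm r$ and thus reproduces $w$.
Finally, $r<1$ because all zeros of $P$ exceed the smallest atom.
\end{proof}

\begin{theorem}
\label{thm:cheb}
Let $\mathcal T_m$ be the Chebyshev polynomial of degree $m=d_1+d_2$.
For each of SDA, SDC, MGA, MGC and AOA, with any parameters,
\[
T\ge\frac{m}{\log\mathcal T_m\left(\frac{\kappa+1}{\kappa-1}\right)}\ge\frac{\kappa-1}{2m}.
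\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:fixed} with $S=[1,\kappa]$.
Since $P(0)=1$, the minimax property of $\mathcal T_m$ gives $1/r\le\mathcal T_m(\frac{\kappa+1}{\kappa-1})$.
The second inequality follows from $\log\mathcal T_m(1+u)\le m^2u$ for $u\ge0$.
\end{proof}

For the choice $d_1=d_2=4$ made in~\cite{ZM}, all five methods thus have $T\ge(\kappa-1)/16$.
For long cycles, Theorem~\ref{thm:cheb} gives only the order $\sqrt\kappa$.
To go further we shall choose a set $S$ with gaps, and use the following estimate of Markov type.

\begin{lemma}
\label{lem:poly}
Let $P$ be a polynomial whose zeros are real and positive, with $P(0)=1$.
Suppose that $\Lambda\ge17$, that $|P|\le e^{-p}<1$ on $[1,\Lambda]$, and that $R\ge\max\{1,\log P(-\Lambda)\}$.
Then
\[
p\le\min\{5R/\sqrt\Lambda,\ 32R^2/\Lambda\}.
\]
\end{lemma}
\begin{proof}
On the half-disc $|z|\le1$, $\operatorname{Re}z\ge0$, consider the subharmonic function $\log|P(1-(\Lambda-1)z^2)|$.
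It is at most $-p$ on the diameter and at most $R$ on the arc.
The harmonic measure of the arc at a real point $z$ is $\frac4\pi\arctan z\le2z$.
Thus
\[
\log P(1-(\Lambda-1)z^2)\le-(1-2z)p+2zR
\]
whenever $(\Lambda-1)^{-1/2}\le z\le1/2$.
The choice $z=(\Lambda-1)^{-1/2}\le1/4$ gives the first bound, which implies the second if $\Lambda<32R^2$.

If $\Lambda\ge32R^2$, take $z=1/(2R)$.
Then $P(-u)\le e$ for some $u\ge\Lambda/(8R^2)$.
Summing over the zeros $\xi$ of $P$, we get $\sum1/\xi\le2/u\le16R^2/\Lambda\le1/2$.
Hence $e^{-p}\ge P(1)\ge1-16R^2/\Lambda$, and the second bound follows.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\gamma=\log15.78/\log100=0.59905\ldots$
There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$, $d_1,d_2\ge1$ and $0<\theta<1$.
There is an SPD system of order at most $2m$ with spectrum in $[1,\kappa]$, and a starting point, for which AOA gives $\norm{g_{jm}}=e^{-jp}\norm{g_0}\ne0$ for all $j\ge0$, with
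\[
T\ge\frac mp\ge\frac{c}{\log^2\kappa}\max\left\{\kappa^\gamma,\ \kappa\,m^{1-1/\gamma}\right\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the spectrum.}
Let $q=100$ and $a=q^\gamma=15.78$.
For $0<z\le0.01$ we have $\log(2/z-1)\ge\log(2/z)-0.51z$ and $\log(1-2z)\ge-2z-2.1z^2$.
Therefore
\begin{align*}
\sum_{l\in\mathbb Z}a^{-l}\log|1-2q^l|
&\ge\frac{a\log q}{(a-1)^2}+\frac{\log2}{a-1}-\frac{0.51}{aq-1}-\frac{2a}{q-a}-\frac{2.1a}{q^2-a}\\
&>0.33266+0.04689-0.00033-0.37474-0.00332>10^{-3}.
\end{align*}
By continuity, we can fix an integer $M\ge1$ and $0<\eta\le0.1$ such that
\begin{equation}
\label{eq:lattice}
\sum_{l\le M}a^{-l}\log|1-2q^le^u|\ge10^{-3}\quad\text{for }|u|\le2\eta.
\end{equation}
For an integer $J\ge1$ to be chosen, with $\Lambda=\kappa q^{-J}\ge17$, let
\[
S=[1,\Lambda]\cup I_1\cup\dots\cup I_J,\qquad I_j=[e^{-\eta}\Lambda q^j,\ \Lambda q^j].
\]
Take the system given by Lemma~\ref{lem:fixed} and write $r=e^{-p}$.

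The function
\[
v(z)=\frac1\eta\int_0^\eta\log|1-ze^{-u}|\,du
\]
is continuous on $(0,\infty)$.
It is $O(z)$ at $0$ and $\log z+O(1)$ at infinity.
Hence $|v(z)|\le C\log(1+z)$ and $v(z)\ge\log z-C_2$ for an absolute constant $C_2>0$.
Averaging $\log|P|$ over $I_j$ gives
\begin{equation}
\label{eq:avg}
\sum_\xi v(\Lambda q^j/\xi)\le-p<0,\qquad 1\le j\le J,
\end{equation}
where $\xi$ runs over the $m$ zeros of $P$, counted with multiplicity.

\emph{Step 2: the constant steps are short.}
Put $X=\sum_{k<d_1}\log(\kappa/\beta_k)\ge0$ and $Y=\log(\kappa/y)$, and suppose that $Y\ge2C_2$.
From~\eqref{eq:avg} with $j=J$,
\[
X+d_2Y-C_2m\le-p<0,
\]
which forces $d_2\le d_1$.
By Lemma~\ref{lem:defect}, $s_k\le\Gamma_{d_1}/\beta_k\le2y/\beta_k$.
Each constant step multiplies the norm by at most $\kappa/y$, so
\[
-p\le\tfrac12\bigl(X+d_1(\log2-Y)\bigr)+d_2Y.
\]
The two inequalities give $\frac12d_1(Y-\log2)\le C_2m\le2C_2d_1$.
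In all cases, then, $Y\le4C_2+\log2$.
We can thus fix an absolute constant $0<c_1\le q^{-M}/3$ with $c_1\kappa\le y/2$.

\emph{Step 3: the other zeros follow the spectrum.}
Every zero $\xi\le c_1\kappa$ is some $\beta_k$ with $k<d_1$.
Call it \emph{regular} if $\Delta_k\le\eta^2$, and \emph{exceptional} otherwise.
A cycle multiplies every component by $\pm e^{-p}$, so $B(y/2)=\log(2\kappa)+p$ whenever it is defined.
By Lemmas~\ref{lem:defect} and~\ref{lem:local}, there are at most $C(L+p)$ exceptional zeros.

\emph{Step 4: a weighted average.}
Let
\[
V(\xi)=\sum_{j=1}^Ja^{-j}v(\Lambda q^j/\xi).
\]
Then $\sum_\xi V(\xi)<0$ by~\eqref{eq:avg}.
We claim that
\begin{equation}
\label{eq:V}
V(\xi)\ge c\log(1+\Lambda/\xi)\quad\text{if $\xi\le\Lambda$ or $\xi$ is regular}.
\end{equation}
If $\xi\le\Lambda$, all terms of $V(\xi)$ are positive and the first is at least $a^{-1}\log(90\Lambda/\xi-1)$, which suffices.

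Let $\xi>\Lambda$ be regular.
The eigenvalue given by~\eqref{eq:near} exceeds $\Lambda$, so it lies in some $I_i$.
Then $\Lambda q^i/\xi=2e^u$ with $-\eta\le u\le2\eta$.
In particular $\Lambda q^i\le3\xi\le\kappa q^{-M}$, so $J-i\ge M$.
In the sum
\[
a^iV(\xi)=\sum_{l=1-i}^{J-i}a^{-l}v(2q^le^u),
\]
the general term is negative for $l<0$ and positive for $l>0$.
The sum can only decrease if its range is replaced by $-\infty<l\le M$.
By~\eqref{eq:lattice}, $V(\xi)\ge10^{-3}a^{-i}\ge10^{-3}q^{-i}\ge10^{-3}\Lambda/(3\xi)$.
This proves~\eqref{eq:V}.

Each remaining zero exceeds $\Lambda$, and is either exceptional or larger than $c_1\kappa$.
For $\xi>\Lambda$, splitting the sum at $q^j=\xi/\Lambda$ and using $1<a<q$ gives
\[
|V(\xi)|+\log(1+\Lambda/\xi)\le C\sum_{j\ge0}a^{-j}\log(1+\Lambda q^j/\xi)\le C(\Lambda/\xi)^\gamma.
\]
Together with $\sum_\xi V(\xi)<0$, \eqref{eq:V} and Step~3, this yields
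\[
\log P(-\Lambda)=\sum_\xi\log(1+\Lambda/\xi)\le C(R_0+p),\qquad R_0=m(\Lambda/\kappa)^\gamma+L.
\]

\emph{Step 5: the choice of $\Lambda$.}
Suppose that $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge17$ is a large absolute constant.
The first bound of Lemma~\ref{lem:poly} gives $p\le\frac12(R_0+p)$, that is, $p\le R_0$.
The second bound then gives $p\le CR_0^2/\Lambda$.

Let $\kappa_0=q\Lambda_0$ and $\Lambda_*=\max\{\Lambda_0,\kappa m^{-1/\gamma}/q\}$.
Since $\Lambda_*\le\kappa/q$, we can choose $J\ge1$ with $\Lambda_*\le\Lambda<q\Lambda_*$.
If $m\le\kappa^\gamma$, then $\Lambda$ has order $\kappa m^{-1/\gamma}$, so $R_0\le CL$ and $p\le CL^2m^{1/\gamma}/\kappa$.
If $m>\kappa^\gamma$, then $\Lambda\le C$, so $p\le R_0\le CLm\kappa^{-\gamma}$.
The maximum in the statement is attained by its second term in the first case, and by its first term in the second case.
The theorem follows.
\end{proof}

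\section{Convergence analysis}
\label{sec:4}

We now show that Theorem~\ref{thm:lower} is nearly sharp.
Three lemmas are needed.
The first limits the growth of the residual, by the induction over spectral levels used in~\cite{Raydan,Dai}.

\begin{lemma}
\label{lem:growth}
For AOA, $\norm{g_n}\le\exp(Cd_2L^2)\norm{g_k}$ whenever $k\le n$ and $k\bmod m\le d_1$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the spectral projector for $[1,\mu_j]$, where $\mu_j=2^{j/2}$, and put $M_j=\sup_{n\ge k}\norm{\Pi_jg_n}$.
Then $M_0\le\norm{g_k}$.
A step $n\ge k$ can increase $\norm{\Pi_{j+1}g}$ only if $1/\alpha_n<\mu_{j+1}/2=\mu_j/\sqrt2$.
Such a steplength was computed from some $g_l$ with $k\le l\le n$ and $n+1-l\le d_2$, and $\norm{Ag_l}/\norm{g_l}\le1/\alpha_n$.
Markov's inequality gives $\norm{g_l}\le\sqrt2\norm{\Pi_jg_l}$, whence $\norm{g_{n+1}}\le\sqrt2\kappa^{d_2}M_j$.
Thus $M_{j+1}\le\max\{\norm{g_k},\sqrt2\kappa^{d_2}M_j\}$.
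After $O(L)$ levels we reach $\Pi_j=I$.
\end{proof}

The second lemma replaces an orbit by a stationary one.
This reduction follows the treatment of the Barzilai--Borwein method by Yang and Yuan~\cite{YangYuan}.
Let $Z$ be the closed set of unit eigenvectors of $A$.
For a unit vector $g_0\notin Z$, let $\Psi(g_0)=g_m/\norm{g_m}$, and let $\Psi$ be the identity on $Z$.

\begin{lemma}
\label{lem:ergodic}
Suppose that an AOA orbit has $\limsup_jj^{-1}\log\norm{g_{jm}}=-p_0>-\infty$.
Then there are an ergodic $\Psi$-invariant probability measure $\mathbb P$ with $\mathbb P(Z)=0$, a set $S$ of eigenvalues and a number $p\le p_0$ with the following properties.
If $g_0$ has law $\mathbb P$, the eigenvalues present in $g_0$ are almost surely those of $S$, and
\begin{equation}
\label{eq:stat}
\mathbb E\log(\norm{\Pi g_m}/\norm{\Pi g_0})=-p
\end{equation}
for the spectral projector $\Pi$ of any set that meets $S$.
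\end{lemma}
\begin{proof}
On the unit sphere, put $\phi(g_0)=\log\norm{g_m}$.
This function is bounded above and equals $-\infty$ on $Z$.
It is upper semicontinuous, because it is continuous off $Z$ and $\norm{g_m}\le\kappa^{m-1}\norm{g_1}$.
Take a weak limit of the empirical measures of the normalized orbit, along a sequence realizing the upper limit.
The integral of $\phi$ under this limit is at least $-p_0$, so $Z$ has measure zero.
As $\Psi$ is continuous off $Z$, the limit is invariant.
One of its ergodic components $\mathbb P$ satisfies $-p:=\mathbb E\phi\ge-p_0$.

The absence of a given eigenvalue is a forward invariant event, so it has probability $0$ or $1$.
This defines $S$.
The integrand of~\eqref{eq:stat} is bounded above and equals $\phi+h\circ\Psi-h$, where $h(g)=\log\norm{\Pi g}$ is almost surely finite.
By invariance, $(h\circ\Psi^j-h)/j\to0$ in probability.
Birkhoff's theorem now gives~\eqref{eq:stat}.
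\end{proof}

The third lemma concerns $K(z)=\log|1-2e^z|$, which is the logarithmic effect of the steplength $2/\lambda$ on the component at $e^z\lambda$.
From now on,
\[
\sigma=1.2098,\qquad \ell(z)=\log(1+e^z).
\]

\begin{lemma}
\label{lem:kernel}
There is a smooth function $H\ge K$, equal to $K$ outside a bounded set, such that $|H|+|H'|+|H''|\le C\ell$ and
\begin{equation}
\label{eq:kernel}
H(z)+e^{\sigma z}H(-z)\le-0.003\,e^{(\sigma-1)z}\,\one_{z\ge1},\qquad z\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Choose a smooth function $\chi$, constant near $-\infty$, with $\chi(u)=u$ for $u\ge-2$ and $u\le\chi(u)\le-2$ for $u\le-2$.
Put $H=\chi\circ K$.
Only~\eqref{eq:kernel} needs a proof.

Write $q=e^z\ge1$, so that $H(z)=K(z)=\log(2q-1)$.
If $K(-z)<-2$, then $q<2.32$, so $z<1$ and the left side is at most $\log3.64-2<0$.
We may thus replace $H$ by $K$.
If $q<2$, then $(2q-1)(2-q)\le q$ gives $K(-z)\le-K(z)\le0$, which suffices.
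If $q>2$, then $K(-z)\le-2/(q-1)$, and the left side is at most
\[
\frac{2q^\sigma}{q-1}\bigl(e^{\psi(z)}-1\bigr),\qquad
\psi(z)=\log\frac{(1-e^{-z})\log(2e^z-1)}{2}-0.2098z.
\]
Both factors in the numerator are positive and concave for $z>0$, so $\psi$ is concave.
Direct evaluation gives
\[
\psi(\log80)<-0.0019,\qquad 0<\psi'(\log80)<0.0014,\qquad \psi'(\log83)<0.
\]
Hence $\psi<-0.0019+0.0014\log(83/80)<-0.0018$ everywhere, and~\eqref{eq:kernel} follows.
\end{proof}

\begin{theorem}
\label{thm:upper}
There are absolute constants $\theta_0,C_0,C>0$ such that, if $\kappa\ge3$, $0<\theta\le\theta_0$ and $d_1\ge C_0d_2\log^2\kappa$, then AOA satisfies
\[
T\le Cm\max\left\{1,\ \kappa\left(\frac{\log\kappa}{\theta d_1d_2}\right)^{1/\sigma}\right\}.
\]
\end{theorem}
\begin{proof}
A step multiplies the residual norm by at most $\kappa$, so it is enough to consider the iterates $g_{jm}$.
By Lemma~\ref{lem:ergodic}, it suffices to show that any measure $\mathbb P$ as in that lemma, with $p<1$, has $p>0$ and
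\begin{equation}
\label{eq:goal}
\theta d_1d_2\kappa^{-\sigma}\le CLp^\sigma.
\end{equation}
Discard the eigenvalues outside $S$ and rescale so that $\min S=1$.
Define
\[
\nu=\mathbb E\sum_{k<d_1}\delta_{\log\beta_k},\qquad
\tau=d_2\,\mathbb E\,\delta_{\log y},\qquad
\pi=\mathbb E\sum_{k<d_1}\pi_k.
\]
The measure $\nu$ has mass $d_1$ and lives on $[0,L]$.
The measure $\tau$ has mass $d_2$ and lives on $[0,\log(\kappa/\theta)]$.
Applied to a single eigenvalue, \eqref{eq:stat} reads
\begin{equation}
\label{eq:pot}
\int K(u-u')\,d(\nu+\tau)(u')=-p\quad\text{for }u=\log(\lambda/2),\ \lambda\in S.
\end{equation}
For $\lambda=1$, the inequality $\log(1-z)\le-z$ gives
\begin{equation}
\label{eq:p}
0<\int e^{-u}\,d(\nu+\tau)(u)\le p.
\end{equation}
We shall integrate~\eqref{eq:pot} against $e^{-\sigma u}d\pi(u)$, replace $\pi$ by $\nu$, and apply~\eqref{eq:kernel} to the resulting quadratic form.

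\emph{Step 1: $\tau$ is dominated by $\nu$.}
Call a cycle \emph{bad} if $s_k<1/2$ for more than half of its AO steps.
By~\eqref{eq:sD} and Lemma~\ref{lem:defect}, the AO phase of a bad cycle lowers $\log\norm g$ by at least $cd_1-L$.
By Lemma~\ref{lem:growth}, at most $Cd_2L^2$ of this is regained before the next bad cycle.
If $C_0$ is large, each bad cycle thus yields a net decrease of order $d_1$.
Birkhoff's theorem gives $\mathbb P(\text{bad})\le Cp/d_1\le p/d_2$.

In any other cycle, at least $d_1/2$ steps satisfy $\beta_k\le2\Gamma_k\le2\Gamma_{d_1}\le4\theta y$.
Assume that $\theta_0\le1/4$, and put $\Theta=\log(1/(4\theta))\ge0$.
For every nonnegative nonincreasing function $h$, we obtain
\begin{equation}
\label{eq:dom}
\int h\,d\tau\le p\,h(0)+\frac{2d_2}{d_1}\int h(u'+\Theta)\,d\nu(u').
\end{equation}
We also assume that $2d_2\le d_1$.
The constants below are not affected when $C_0$ is increased or $\theta_0$ is decreased.

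\emph{Step 2: replacing $\pi$ by $\nu$.}
Put
\begin{align*}
F(u)&=e^{-\sigma u}\int H(u-u')\,d(\nu+\tau)(u'),\\
W(u)&=e^{-\sigma u}\Bigl(p\,\ell(u)+\int\ell(u-u')\,d\nu(u')\Bigr).
\end{align*}
Lemma~\ref{lem:kernel} and~\eqref{eq:dom} give $|F|+|F'|+|F''|\le CW$.
We have $\ell(u)\le e^u$, and $\ell(u)\le\ell(u+z)\le e^z\ell(u)$ for $z\ge0$.
With~\eqref{eq:p}, this shows that
\begin{equation}
\label{eq:W}
W(u)\le2pe^{(1-\sigma)u},\qquad e^{-\sigma z}\le\frac{W(u+z)}{W(u)}\le e^{(1-\sigma)z}\quad(z\ge0).
\end{equation}
By~\eqref{eq:pot}, $F(u)\ge-pe^{-\sigma u}$ on the support of $\pi$.
Hence
\begin{equation}
\label{eq:Fpi}
\int F\,d\pi\ge-2^\sigma p\int e^{-\sigma u}\,d\nu(u)\ge-3p^2.
\end{equation}

Use the integer translates of a fixed smooth bump function to write $F=\sum_jF_j$, where $F_j$ is supported in $[j-1,j+1]$ and $|F_j|+|F_j'|+|F_j''|\le CW(j)$.
Only $j\ge-1$ matters, and only steps with $\beta_k\le e^{j+2}$ contribute to $\int F_j\,d(\pi-\nu)$.
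By~\eqref{eq:p}, the expected number of these steps is at most $pe^{j+2}$.
This integral is therefore at most $CW(j)pe^j$ in modulus.
By Lemmas~\ref{lem:trace} and~\ref{lem:local}, it is also at most $CW(j)\,\mathbb EB(e^{j+2})$, and~\eqref{eq:stat} gives
\[
\mathbb EB(e^{j+2})\le\log(2\kappa)+p+\int(j+3-u')^+\,d\tau(u').
\]
Summing over $j$ with the help of~\eqref{eq:W}, we find
\begin{align*}
\Bigl|\int F\,d(\pi-\nu)\Bigr|
&\le C\sum_{j\ge-1}W(j)\Bigl(\min\{L,pe^j\}+\int(j+3-u')^+\,d\tau(u')\Bigr)\\
&\le CLp^\sigma+C_3\int W\,d\tau.
\end{align*}
Here the first part of the sum was split at $e^j=1/p$, using $1<\sigma<2$.
The first term of $W$ contributes at most $Cp^2$ to $\int W\,d\tau$, by~\eqref{eq:p} and the bound $e^{-\sigma u}\ell(u)\le Ce^{-u}$ for $u\ge0$.
Since $p^2\le p^\sigma$, \eqref{eq:Fpi} now gives
\begin{equation}
\label{eq:energy}
-CLp^\sigma\le\int F\,d\nu+C_3\iint e^{-\sigma u'}\ell(u'-u)\,d\nu(u)\,d\tau(u').
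\end{equation}

\emph{Step 3: the sign of the quadratic form.}
Let
\[
D=\iint_{u-u'\ge1}e^{-\sigma u}e^{(\sigma-1)(u-u')}\,d\nu(u)\,d\nu(u').
\]
Pairing $(u,u')$ with $(u',u)$, and using~\eqref{eq:kernel} and $H(0)=0$, we get
\[
\iint e^{-\sigma u}H(u-u')\,d\nu(u)\,d\nu(u')\le-0.003D.
\]
With $Q(z)=H(z)+C_3e^{\sigma z}\ell(-z)$, inequality~\eqref{eq:energy} therefore implies
\begin{equation}
\label{eq:energy2}
-CLp^\sigma\le-0.003D+\iint e^{-\sigma u}Q(u-u')\,d\nu(u)\,d\tau(u').
\end{equation}
We have $Q(z)\sim-2e^z$ as $z\to-\infty$, and $Q(z)=O(e^{(\sigma-1)z})$ as $z\to+\infty$.
So there are absolute constants $z_0,C_4>0$ with
\[
Q(z)\le-\min\{e^z,1\}+C_4e^{(\sigma-1)z}\one_{z\ge-z_0}.
\]
Choose $\theta_0$ so that $\Theta\ge z_0+1$.
For fixed $u$, apply~\eqref{eq:dom} to $h(u')=e^{(\sigma-1)(u-u')}\one_{u-u'\ge-z_0}$.
It shows that the term containing $C_4$ contributes at most $C_4(p^2+2d_2D/d_1)$ to~\eqref{eq:energy2}.
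Choose $C_0$ so large that $2C_4d_2/d_1\le0.003$.
What remains is
\[
\iint e^{-\sigma u}\min\{e^{u-u'},1\}\,d\nu(u)\,d\tau(u')\le CLp^\sigma.
\]
Since $e^u\le\kappa$ and $e^{u'}\le\kappa/\theta$, the integrand is at least $\theta\kappa^{-\sigma}$.
This proves~\eqref{eq:goal}.
\end{proof}

\begin{corollary}
For AOA, the bounds~\eqref{eq:main} hold for all sufficiently large $\kappa$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, as $\gamma>0.599$.
For the upper bound, take $\theta=\theta_0$, $d_2=\lceil\kappa^{\sigma/2}\rceil$ and $d_1=\lceil C_0d_2L^2\rceil$.
Theorem~\ref{thm:upper} gives $T\le C\kappa^{0.6049}\log^2\kappa$.
\end{proof}

\begin{remark}
The two theorems are also close for shorter cycles.
Let $\kappa$ be large and $\log^3\kappa\le m\le\kappa^{0.599}$.
Taking $\theta=\theta_0$ and $d_2=\lfloor m/(2C_0L^2)\rfloor$ in Theorem~\ref{thm:upper}, we see that the best $T$ with cycle length $m$ lies between $\kappa m^{-0.670}$ and $\kappa m^{-0.653}$, up to powers of $\log\kappa$.
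\end{remark}

\section{Concluding remarks}
\label{sec:5}

With cycles of bounded length, the five alignment methods gain at most a constant factor over SD in the worst case.
With long cycles AOA gains a power of $\kappa$, and its best exponent is $0.60$ to two decimal places, against $1/2$ for Krylov subspace methods.

These statements concern the worst-case asymptotic rate in exact arithmetic.
The slow systems depend on the parameters, and we do not claim that their orbits attract nearby starting points.
There is thus no conflict with the good behavior observed on the test problems of~\cite{ZM}.
Theorem~\ref{thm:upper} does not bound the initial transient.
It also requires a small $\theta$, so it does not cover the value $\theta=0.5$ used there, whereas the lower bounds cover every $\theta$.

Two questions remain open.
The first is the exact exponent between $0.59905$ and $0.6049$.
The gap arises because~\eqref{eq:lattice} sums over a whole geometric spectrum, while~\eqref{eq:kernel} treats each pair of eigenvalues separately.
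The second is whether MGA and MGC with long cycles can reach the order $\sqrt\kappa$ that Theorem~\ref{thm:cheb} allows.
The MG steplengths need not cluster at the points $2/\lambda$, so the proof of Theorem~\ref{thm:lower} does not carry over.

\end{document}
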